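\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\muL}{\hat{\bm\mu}_L}
\newcommand{\muM}{\hat{\bm\mu}_M}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
{\Large \bf Interchanging two treatments in robust block designs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent
ABSTRACT

{\small
When the errors within a block are correlated, the precision of an experiment depends on
where the treatments are placed. Mann, Edwards and Zhou (2016) showed that, for two blocks
with geometrically decaying correlations, using one allocation in both blocks is not a
D-optimal robust design for the modified generalized least squares estimator. They
conjectured that this holds more widely. We give a short geometric proof of their theorem.
Interchanging two treatments in one block moves a single edge of the parallelepiped whose
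volume determines the loss, and Pythagoras' theorem shows that the height increases.
The proof needs no explicit matrix inverse and no determinant inequality. It covers any
number of blocks and any common correlation matrix whose off-diagonal entries are not all equal.
}

\section{Introduction}

Suppose that $t$ treatments are compared in $b\ge 2$ complete blocks under the linear model
\begin{equation}
{\bf y}={\bf X}\bm\mu+{\bf U}\bm\beta+\bm\epsilon,
\label{model}
\end{equation}
where $\bm\mu$ contains the treatment means, $\bm\beta$ contains the fixed block effects,
and $\bm\epsilon$ has mean zero and covariance matrix ${\bf R}$. The experimenter chooses
${\bf X}$ by assigning treatments to plots, and wants the estimator of $\bm\mu$ to have a
covariance matrix with small determinant.

Block designs for a specified correlation structure were studied by, among others, Kiefer and
Wynn (1981), Kunert (1987), and Kon\'e and Valibouze (2021). When ${\bf R}$ is only roughly
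known, one can minimize the largest loss over a neighbourhood of covariance matrices; see
Wiens and Zhou (2008), Gao and Zhou (2019), and Wiens (2024). Mann, Edwards and Zhou (2016),
referred to below as MEZ, developed this approach for model (\ref{model}), using the least
squares estimator (LSE) and a modified generalized least squares estimator (MGLSE).

Call a design \emph{repeated} if all its blocks have the same treatment allocation.
MEZ found that a repeated design is D-optimal robust for the LSE. Their Theorem 4, which we
regard as their main result, says that it is not so for the MGLSE when $b=2$, $t>3$ and the
correlations decay geometrically along a line of plots. Their proof, the only one we know of,
first inverts the correlation matrix explicitly and computes a Schur complement of the
information matrix. It then restricts attention to permutations fixing both end plots, so that
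a rank-one term vanishes, and finishes with the strict form of Minkowski's determinant inequality.

In this paper we replace those steps by one orthogonal decomposition. The only entries of the
correlation matrix that we examine are those among three plots, so the same proof gives the
extension to general layouts and correlations that MEZ conjectured. The tools are classical.
Interchanging two treatments is a standard move in design algorithms, including the annealing
algorithm of MEZ, and formulas for updating a determinant after an interchange appear in
Cook and Nachtsheim (1989) and Arnouts and Goos (2010). Our contribution is the observation
that, starting from a repeated design, Pythagoras' theorem gives the sign of the change.

Section 2 sets up the model and the estimators, and Section 3 derives the minimax loss.
Section 4 states the main theorem, with an example and two complementary results.
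Section 5 concludes, and the Appendix contains the proofs of the theorems.

\section{Block model and estimators}

\subsection{Block model}

Write $({\bf a}_1;\cdots;{\bf a}_b)$ for vectors or matrices stacked block by block.
Let ${\bf e}_1,\cdots,{\bf e}_t$ be the standard basis of $\mathbb R^t$, and let ${\bf 1}$ be
their sum. A design is a matrix ${\bf X}=({\bf X}_1;\cdots;{\bf X}_b)$, where ${\bf X}_j$ is
the $t\times t$ permutation matrix with $(i,r)$ entry 1 if plot $i$ of block $j$ receives
treatment $r$. The block effects sum to zero, so $\bm\beta=(\beta_1,\cdots,\beta_{b-1})^\top$ and
\[
{\bf U}\bm\beta=(\beta_1{\bf 1};\cdots;\beta_b{\bf 1}),\qquad
\beta_b=-(\beta_1+\cdots+\beta_{b-1}).
\]
Every design has ${\bf X}^\top{\bf X}=b{\bf I}_t$ and ${\bf X}^\top{\bf U}={\bf 0}$, and
${\bf Z}=({\bf X},{\bf U})$ has full column rank.

\subsection{Estimators}

Let ${\bf R}_0={\bf R}_{10}\oplus\cdots\oplus{\bf R}_{b0}$ be a positive definite working
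value for ${\bf R}$, with $t\times t$ blocks. Put
\[
{\bf M}={\bf Z}^\top{\bf R}_0^{-1}{\bf Z},\qquad {\bf T}=({\bf I}_t,{\bf 0})_{t\times(t+b-1)}.
\]
The LSE and the MGLSE of $\bm\mu$ are
\[
\muL=\frac1b\,{\bf X}^\top{\bf y},\qquad
\muM={\bf T}{\bf M}^{-1}{\bf Z}^\top{\bf R}_0^{-1}{\bf y}.
\]
MEZ trace the idea of the second estimator to Martin (1986).

\section{Minimax criterion}

Fix $\alpha\ge0$, and take either ${\bf K}_j={\bf R}_{j0}$ for all $j$ or
${\bf K}_j={\bf I}_t$ for all $j$. The corresponding neighbourhood in MEZ consists of the
symmetric matrices
\[
{\bf R}={\bf B}_1\oplus\cdots\oplus{\bf B}_b,\qquad
0\le{\bf B}_j\le{\bf R}_{j0}+\alpha{\bf K}_j,
\]
where $\le$ is the positive semi-definite ordering. Let $\phi_D(\hat{\bm\mu},{\bf X})$ and
$\phi_A(\hat{\bm\mu},{\bf X})$ be the largest determinant and the largest trace of
$Cov(\hat{\bm\mu})$ over the neighbourhood. A design minimizing $\phi_D$ or $\phi_A$ is
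D-optimal robust or A-optimal robust, respectively.

The neighbourhood has a greatest element,
${\bf R}_*=\bigoplus_j({\bf R}_{j0}+\alpha{\bf K}_j)$. A linear estimator
$\hat{\bm\mu}={\bf L}{\bf y}$ has covariance matrix
${\bf L}{\bf R}{\bf L}^\top\le{\bf L}{\bf R}_*{\bf L}^\top$, so every monotone loss is
largest at ${\bf R}_*$. In particular,
\begin{equation}
\phi_D(\hat{\bm\mu},{\bf X})=\det({\bf L}{\bf R}_*{\bf L}^\top),\qquad
\phi_A(\hat{\bm\mu},{\bf X})=\mbox{trace}({\bf L}{\bf R}_*{\bf L}^\top).
\label{max}
\end{equation}
This is the argument of Wiens and Zhou (2008) and of Theorem 1 in MEZ.
For ${\bf K}_j={\bf R}_{j0}$ we have ${\bf R}_*=(1+\alpha){\bf R}_0$, and hence
\begin{equation}
\phi_D(\muM,{\bf X})=(1+\alpha)^t\det({\bf T}{\bf M}^{-1}{\bf T}^\top).
\label{loss}
\end{equation}

\section{Properties of robust designs}

As in Theorem 2 of MEZ and the proof of their Theorem 4, we let the blocks share one working
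correlation matrix,
\begin{equation}
{\bf R}_{10}=\cdots={\bf R}_{b0}=\sigma^2{\bf V},\qquad {\bf V}=(\rho_{ik}),\quad \rho_{ii}=1.
\label{common}
\end{equation}
Here ${\bf V}$ is positive definite but otherwise arbitrary, and the plots may have any layout.

\subsection{Designs for the MGLSE}

\begin{theorem}
Assume (\ref{common}), and let ${\bf K}_j={\bf R}_{j0}$, $\alpha\ge0$ and $b\ge2$.
Suppose that $\rho_{kr}\ne\rho_{ks}$ for three distinct plots $r,s,k$. In any repeated design,
interchanging the treatments on plots $r$ and $s$ of the last block strictly decreases
$\phi_D(\muM,{\bf X})$. Hence no repeated design is D-optimal robust for the MGLSE.
\end{theorem}

See the Appendix for the proof. For plots in a single line, the doubly geometric and discrete
exponential processes considered by MEZ both have $\rho_{ik}=\lambda^{|i-k|}$ with
$0<\lambda<1$. Since $\rho_{31}=\lambda^2\ne\lambda=\rho_{32}$, their theorem follows at once.

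\begin{corollary}[MEZ, Theorem 4]
Take two blocks, each a line of $t>3$ plots, with ${\bf V}$ doubly geometric or discrete
exponential. For ${\bf K}_j={\bf R}_{j0}$ and any $\alpha\ge0$, every design minimizing
$\phi_D(\muM,{\bf X})$ has different treatment allocations in the two blocks.
\end{corollary}

The condition on ${\bf V}$ in Theorem 1 cannot be weakened. If it fails, then any two pairs of
plots with a plot in common have the same correlation, so all off-diagonal entries of ${\bf V}$
are equal. Permuting the plots of a block then changes neither ${\bf R}_0$ nor ${\bf U}$.
Thus ${\bf M}$ is the same for all designs, and all of them are optimal.

\bigskip

\noindent{\bf Example 1} Let $b=2$, $t=3$, $\sigma^2=1$ and $\rho_{ik}=2^{-|i-k|}$, a case
outside Corollary 1. Give the first block the order $1,2,3$. The orders $1,2,3$ and $2,1,3$
in the second block lead to
\[
3{\bf M}=\begin{pmatrix}8&-4&0&0\\-4&10&-4&0\\0&-4&8&0\\0&0&0&10\end{pmatrix}
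\quad\mbox{and}\quad
3{\bf M}=\begin{pmatrix}9&-4&-2&1\\-4&9&-2&-1\\-2&-2&8&0\\1&-1&0&10\end{pmatrix},
\]
with determinants $3840$ and $4096$. By (\ref{jacobi}) in the Appendix, the interchange
multiplies the loss by $15/16$.

\subsection{Complementary results}

The two results below are not used in the proof of Theorem 1. The first contains Theorems 2
and 3 of MEZ, and is included so that all four of their theorems are proved here.

\begin{theorem}
For the LSE and either neighbourhood, every design is A-optimal robust, whether or not
(\ref{common}) holds. Under (\ref{common}), every repeated design is D-optimal robust.
\end{theorem}

The second shows that the choice of neighbourhood in Theorem 1 matters.

\begin{theorem}
Assume (\ref{common}) and let ${\bf K}_j={\bf I}_t$. For all sufficiently large $\alpha$,
every repeated design is D-optimal robust for the MGLSE.
\end{theorem}

Both proofs are in the Appendix. A related effect was observed numerically by Gao and Zhou
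(2019) in multi-response regression, where generalized least squares lost its advantage as
the neighbourhood grew.

\section{Conclusion}

We have proved Theorem 4 of MEZ by comparing the heights of two parallelepipeds over a common
base. For the neighbourhood in that theorem and a common working correlation matrix, the
argument also settles their conjecture: a repeated design is D-optimal robust for the MGLSE
exactly when all pairs of plots in a block are equally correlated. The conclusion does not
extend to the other neighbourhood when $\alpha$ is large. We have not considered the MGLSE
with different working correlation matrices in different blocks, and we do not claim that one
interchange produces an optimal design.

\section*{Appendix: Proofs}

We use the rule ``volume equals base times height'' for Gram determinants in an inner product
space:
\begin{equation}
\mbox{Gram}({\bf z}_1,\cdots,{\bf z}_m,{\bf z})
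=\mbox{Gram}({\bf z}_1,\cdots,{\bf z}_m)\,\dist^2({\bf z},S),\qquad
S=\mbox{span}({\bf z}_1,\cdots,{\bf z}_m).
\label{height}
\end{equation}
To see it, subtract from ${\bf z}$ its projection on $S$. This preserves the determinant and
makes the Gram matrix block diagonal.

\bigskip

\noindent{\bf Proof of Theorem 1:}
Let ${\bf N}$ be ${\bf M}^{-1}$ with its last $b-1$ columns replaced by those of the identity
matrix. Both ${\bf N}$ and ${\bf M}{\bf N}$ are block triangular, and taking determinants
gives Jacobi's identity
\begin{equation}
\det({\bf M})\,\det({\bf T}{\bf M}^{-1}{\bf T}^\top)=\det({\bf U}^\top{\bf R}_0^{-1}{\bf U}).
\label{jacobi}
\end{equation}
The right side is positive and independent of the design. By (\ref{loss}), we must therefore
show that the interchange increases $\det({\bf M})$, which is the Gram determinant of the
columns of ${\bf Z}$ for the inner product ${\bf x}^\top{\bf R}_0^{-1}{\bf z}$.
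Distances and orthogonality below refer to this inner product.

Take $\sigma^2=1$, and number the plots and treatments so that $(r,s,k)=(1,2,3)$ and the
repeated design has ${\bf X}_j={\bf I}_t$. For ${\bf a}\in\mathbb R^t$ write
${\bf a}_\pm=({\bf a};\cdots;{\bf a};\pm{\bf a})$. In both designs, replace the first two
columns of ${\bf Z}$ by their sum and difference, which multiplies both Gram determinants by 4.
With ${\bf u}={\bf e}_1-{\bf e}_2$, the difference column is ${\bf u}_+$ before the
interchange and ${\bf u}_-$ after it. All the other columns are common to the two designs,
and they span
\[
S=\Big\{({\bf v}+\beta_1{\bf 1};\cdots;{\bf v}+\beta_b{\bf 1}) ~\Big|~
{\bf v}\in H,~\sum_j\beta_j=0\Big\},\qquad
H=\{{\bf v}\in\mathbb R^t\mid v_1=v_2\}.
\]
By (\ref{height}), it remains to show that ${\bf u}_-$ is farther from $S$ than ${\bf u}_+$ is.

Write ${\bf u}={\bf w}+{\bf p}$ with ${\bf w}={\bf V}{\bf u}/(1-\rho_{12})$, noting that
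$\rho_{12}<1$ since ${\bf V}$ is positive definite. Then
\[
p_1=p_2=0,\qquad p_3=\frac{\rho_{32}-\rho_{31}}{1-\rho_{12}}\ne0,\qquad
{\bf w}^\top{\bf V}^{-1}{\bf v}=\frac{v_1-v_2}{1-\rho_{12}}=0\quad\mbox{for }{\bf v}\in H.
\]
As $H$ contains ${\bf 1}$ and ${\bf p}$, the vector ${\bf w}_\pm$ is orthogonal to $S$ and to
${\bf p}_\pm$. Pythagoras' theorem gives
\[
\dist^2({\bf u}_\pm,S)=b\,{\bf w}^\top{\bf V}^{-1}{\bf w}+\dist^2({\bf p}_\pm,S).
\]
Now ${\bf p}_+\in S$. But ${\bf p}_-\notin S$, because any two blocks of a vector in $S$ differ
by a multiple of ${\bf 1}$, and $2{\bf p}$ is not such a multiple. Hence
$\dist({\bf u}_-,S)>\dist({\bf u}_+,S)$. \hfill$\Box$

\bigskip

\noindent{\bf Proof of Theorem 2:}
By (\ref{max}), the two losses are the trace and the determinant of $b^{-2}\sum_j{\bf A}_j$,
where ${\bf A}_j={\bf X}_j^\top({\bf R}_{j0}+\alpha{\bf K}_j){\bf X}_j$. The trace and the
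determinant of ${\bf A}_j$ do not depend on the permutation matrix ${\bf X}_j$. This proves the
first claim, and shows that under (\ref{common}) all the $\det({\bf A}_j)$ equal one constant $a$.

For the second claim we use a classical argument; see Bellman (1955). If ${\bf A}$ is positive
definite, repeated use of (\ref{height}) gives $\det({\bf A})=\prod_{i=1}^t h_i({\bf A})$, where
\[
h_i({\bf A})=\min\{{\bf x}^\top{\bf A}{\bf x}\mid x_i=1,~x_l=0\mbox{ for }l>i\}.
\]
A minimum of a sum is at least the sum of the minima. Together with the
arithmetic--geometric mean inequality, this yields
\[
h_i\Big(\sum_j{\bf A}_j\Big)\ge\sum_j h_i({\bf A}_j)\ge b\prod_j h_i({\bf A}_j)^{1/b}.
\]
Multiplying over $i$ gives $\det(\sum_j{\bf A}_j)\ge b^ta$, and a repeated design attains this
bound. \hfill$\Box$

\bigskip

\noindent{\bf Proof of Theorem 3:}
Write $\muM={\bf L}{\bf y}$ with ${\bf L}=b^{-1}{\bf X}^\top+{\bf D}$, where ${\bf D}$ does not
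depend on $\alpha$. From ${\bf L}{\bf X}={\bf I}_t$ we get ${\bf D}{\bf X}={\bf 0}$, so by
(\ref{max}),
\[
\lim_{\alpha\to\infty}\alpha^{-t}\phi_D(\muM,{\bf X})=\det({\bf L}{\bf L}^\top)
=\det(b^{-1}{\bf I}_t+{\bf D}{\bf D}^\top).
\]
This limit is $b^{-t}$ if ${\bf D}={\bf 0}$ and is larger otherwise. There are finitely many
designs, so for large $\alpha$ the minimum is attained among those with ${\bf D}={\bf 0}$,
that is, with $\muM=\muL$. A repeated design is one of them. Indeed, labelling the treatments
so that ${\bf X}_j={\bf I}_t$, we have
${\bf X}^\top{\bf R}_0^{-1}={\bf R}_{10}^{-1}{\bf X}^\top$, and the normal equations give
${\bf X}^\top{\bf y}=b\muM$. By Theorem 2, it has the smallest loss among the designs with
${\bf D}={\bf 0}$. \hfill$\Box$

\vspace{0.2in}

\noindent {\Large \bf References}
{\small
\begin{description}

\item Arnouts, H. and Goos, P. (2010).
Update formulas for split-plot and block designs.
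{\em Computational Statistics and Data Analysis}, 54, 3381--3391.

\item Bellman, R. (1955).
Notes on matrix theory IV (An inequality due to Bergstr\"om).
{\em American Mathematical Monthly}, 62, 172--173.

\item Cook, R.D. and Nachtsheim, C.J. (1989).
Computer-aided blocking of factorial and response-surface designs.
{\em Technometrics}, 31, 339--346.

\item Gao, L.L. and Zhou, J. (2019).
Minimax D-optimal designs for multivariate regression models with multi-factors.
arXiv:1910.00745.

\item Kiefer, J. and Wynn, H.P. (1981).
Optimum balanced block and Latin square designs for correlated observations.
{\em Annals of Statistics}, 9, 737--757.

\item Kon\'e, M. and Valibouze, A. (2021).
Nearest neighbor balanced block designs for autoregressive errors.
{\em Metrika}, 84, 281--312.

\item Kunert, J. (1987).
Neighbour balanced block designs for correlated errors.
{\em Biometrika}, 74, 717--724.

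\item Mann, R.K., Edwards, R. and Zhou, J. (2016).
Robust designs for experiments with blocks.
arXiv:1605.08473.

\item Martin, R.J. (1986).
On the design of experiments under spatial correlation.
{\em Biometrika}, 73, 247--277.

\item Wiens, D.P. (2024).
A note on minimax robustness of designs against correlated or heteroscedastic responses.
arXiv:2310.00445.

\item Wiens, D.P. and Zhou, J. (2008).
Robust estimators and designs for field experiments.
{\em Journal of Statistical Planning and Inference}, 138, 93--104.

\end{description}
}

\end{document}
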